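# A CRITICAL CONTRAST FOR OPTIMAL PARTITIONS OF DATA IN HIGHER DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Poisson points in a cube of dimension $d\ge2$, drawn from a piecewise constant intensity with finitely many positive levels, and group their Voronoi cells into blocks so as to maximize a fitness plus a log prior on the number of blocks. We ask whether the exact optimum approaches the true intensity as the data grow. The fitness of a block may be its volume times any continuous, strictly convex function of its density that grows at most like a power below 2. For connected blocks the answer is governed by a constant $1<\rho_d<\infty$. If two levels differ by a factor less than $\rho_d$, every such fitness and every prior fails. If all levels differ by factors greater than $\rho_d$, a fitness and prior adapted to the signal succeed. With arbitrary blocks, no nonconstant signal of this kind is recovered. The usual likelihood fitness has its own sharp, finite threshold for two-level signals, and needs a penalty per block proportional to the number of points in order to leave pure noise undivided.

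## 1. Introduction

A natural way to estimate the intensity behind a set of points is to give each point its Voronoi cell and merge the cells into blocks of nearly constant density. In [Jackson,Scargle,et.al.(2010)] the resulting optimization problem is solved exactly in any dimension, by dynamic programming for arbitrary blocks and by branch-and-bound for connected blocks. Here we ask which signals the optimal partition actually recovers.

Throughout, $d\ge2$. A *step signal* consists of disjoint nonempty open sets $X_1,\dots,X_K\subset(0,1)^d$, whose volumes $v_j$ sum to 1, and levels $0<\lambda_1<\dots<\lambda_K$, whose masses $p_j=\lambda_jv_j$ sum to 1. For $K\ge2$ its *contrast* is $\rho=\min_j\lambda_{j+1}/\lambda_j$. Put $T=N^{1/d}$. The data are a Poisson process in $X=[0,T]^d$ with intensity $f=\lambda_j$ on $TX_j$, so that $N$ is the expected number of points. The signal is fixed and $N\to\infty$. We write w.h.p. for "with probability tending to 1".

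The cells are the closed Voronoi cells in $X$. Two cells are adjacent if they meet, in which case they almost surely share a $(d-1)$-dimensional face. A block $B$ is a set of cells, with volume $a(B)$ and population $n(B)$. A partition $P$ into blocks gives the model $f_P=n(B)/a(B)$ on $B$, with error
$$\operatorname{err}(P)=\frac1N\int_X|f_P-f|. \tag{1}$$
The value of $P$ is
$$W(P)=\sum_{B\in P}g(a(B),n(B)),\qquad g(a,n)=a\,\varphi(n/a). \tag{2}$$
We call $g$ a *convex fitness* if $\varphi$ is continuous and strictly convex on $[0,\infty)$, and $\varphi(t)=O(t^{q_0})$ at infinity for some $q_0<2$. The *likelihood fitness* has $\varphi(t)=t\log t$. The beta function fitness of [Scargle(1998)] is treated at the end of Section 5.

An optimal partition maximizes $W$ plus the logarithm of a prior on the number $m$ of blocks. The prior may depend on $N$, and may simply fix $m$. A geometric prior subtracts a penalty $\gamma m$. The method *recovers* the signal if the error of the optimal partitions tends to 0 in probability. It *fails* if, for some $\delta>0$, w.h.p. every optimal partition has error at least $\delta$.

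Our main result is that connected blocks fail below a critical contrast $\rho_d>1$, even if the convex fitness and the prior are chosen with full knowledge of the signal. Above $\rho_d$ some such choice succeeds. The constant does not depend on the number, sizes or shapes of the regions. The failure belongs to the method, since a histogram with slowly growing bins recovers every step signal.

## 2. Recovering a Signal in Dimension 1 and Beyond

In dimension 1 a connected block is an interval, and a long interval in a region of constant intensity has nearly the right density. Penalized partitions of an interval are known to be consistent in regression problems [Boysen,et.al.(2009)], and for event data the penalty calibrated on noise grows logarithmically [Scargle,et.al.(2013)]. In higher dimensions a connected block can branch through the data, collecting small cells and avoiding large ones.

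The closest statistical work is [Chitra,et.al.(2021)], which concerns one anomalous set in Gaussian noise. Those authors prove that the maximum likelihood estimate of its size is biased when all subsets are allowed. This is a counterpart of our result for arbitrary blocks. For connected sets they give simulations and a conjecture. Consistency for connected spatial partitions is proved in [Huang,Sang(2025)] and [Bhattacharyya,Sang(2026)], using mesh cells that each hold a growing number of observations. Our cells hold one point each.

The heaviest connected set in a large box of random weights is studied in [Dembo,Gandolfi,Kesten(2001)] and [Hammond(2006)]. Connected sets of Voronoi cells are studied in [Pimentel(2011)] and [Pimentel,Rossignol(2012)]. None of these requires the complement to be connected as well. That requirement is our main difficulty, because a path joining two pieces of one block may cut another block apart.

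## 3. A Merging Procedure for Blocks in Higher Dimensions

The letter $C$ denotes constants that do not depend on $N$. Put $r=\log T$. Call the data *regular* if every point of $X$ is within $r$ of a data point, and no ball of radius $r$ holds more than $r^{d+1}$ data points. By Poisson tail bounds, the probability of irregular data decays faster than any power of $T$.

In this section the data are regular and $T$ is large. Every cell then has diameter at most $2r$. Put $\Delta=Cr^{d+1}$, with $C$ sufficiently large. This bounds the volume of a cell and its number of neighbors. We identify a set of cells with its union when convenient, and write $[Y]$ for the set of cells meeting $Y$.

**Definition:** Let $S$ be a set of cells not touching $\partial X$. A *hole* of $S$ is a bounded component of $\mathbb R^d\setminus S$, and $\operatorname{fill}(S)$ is $S$ together with the cells whose interiors lie in holes. A *solid* is a hole-free set that is connected or empty.

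A cell lies outside $\operatorname{fill}(S)$ exactly when it has an *escape route*, that is, a chain of adjacent cells to $\partial X$ avoiding $S$. Since $\partial X$ is connected, the cells outside a hole-free set form a connected block.

**Lemma 1:** Suppose $S$ and $S'$ share at most one cell, and no cell of $S\setminus S'$ is adjacent to a cell of $S'\setminus S$. Then $\operatorname{fill}(S\cup S')=\operatorname{fill}(S)\cup\operatorname{fill}(S')$.

**Proof of Lemma 1:** This is the argument of Janiszewski's theorem. Let $U,U'$ be the complements of $S,S'$ in the sphere $\mathbb R^d\cup\{\infty\}$. Then $U\cup U'$ is the sphere with at most one convex body removed, so $H_1(U\cup U')=0$. By the Mayer–Vietoris sequence, $H_0(U\cap U')\to H_0(U)\oplus H_0(U')$ is injective. Hence a point joined to $\infty$ in both $U$ and $U'$ is joined to it in $U\cap U'$. ∎

In particular, a union of mutually nonadjacent hole-free sets is hole-free. So is a chain in which only consecutive cells are adjacent, since two adjacent cells form a star-shaped set.

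We also use the following consequence of the theorem of [Mader(1978)]; see [Diestel(2017)], Section 3.4.

**Mader's Theorem:** Fix an independent set of terminals in a finite graph. Suppose at least $k$ nonterminal vertices are needed to meet all paths between distinct terminals. Then there are at least $k/2$ such paths whose interiors are disjoint and contain no terminal.

**Lemma 2:** Let $D$ be a closed cube of side at least $r$, and let $S$ be hole-free, with $S\cup[D]$ not touching $\partial X$. Suppose every component of $S$ has at least $u\ge256\Delta^3$ cells in $[D]$. Put $H=\operatorname{fill}(S\cup[D])$. Then there is a solid $S'$ with $S\subset S'\subset H$ and
$$n(S'\setminus S)\le 8\Delta^{3/2}u^{-1/2}\,n(H)\log n(H). \tag{3}$$

**Proof of Lemma 2:** Suppose $S$ has $s\ge2$ components. We find many disjoint bridges between them, and show that one bridge cuts off few cells.

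*Many bridges.* In the adjacency graph on $S\cup[D]$, contract each component of $S$ to a terminal. Let $Z\subset[D]\setminus S$ meet all paths between distinct terminals. Each component $\Omega$ of $[D]\setminus Z$ meets at most one component of $S$. Let $z(\Omega)$ count the cells of $Z$ adjacent to $\Omega$.

With at most one exception, $\Omega$ covers at most half of $D$. Its boundary inside $D$ lies on $z(\Omega)$ convex cells, each of surface area at most $Cr^{d-1}$. The relative isoperimetric inequality in a cube gives
$$\operatorname{vol}(\Omega\cap D)\le C\big(r^{d-1}z(\Omega)\big)^{d/(d-1)}\le Cr^dz(\Omega)^2 .$$
Cut $D$ into equal cubes of side between $r$ and $2r$. Any of these that meets $\Omega$ is covered by $\Omega$ or meets one of the $z(\Omega)$ cells. So $\Omega$ meets at most $Cz(\Omega)^2$ of them, and $n(\Omega)\le\Delta z(\Omega)^2$.

For every component $R$ of $S$ except at most one, it follows that $\sum z(\Omega)\ge\sqrt{u/\Delta}$, the sum being over the $\Omega$ that meet $R$. Summing over $R$ gives $\Delta\,n(Z)\ge(s-1)\sqrt{u/\Delta}$. Mader's Theorem now supplies disjoint chains $\Gamma_1,\dots,\Gamma_\nu$ in $[D]\setminus S$, each joining two different components, with
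$$\nu\ge \frac{s\sqrt u}{4\Delta^{3/2}}\ge4s. \tag{4}$$
Replace each by a shortest such chain among its own cells. Then only consecutive cells of $\Gamma_i$ are adjacent, and each component of $S$ is adjacent to at most one cell of $\Gamma_i$.

*Nesting.* Put $F_i=\operatorname{fill}(S\cup\Gamma_i)\setminus S$. These are the cells outside $S$ all of whose escape routes meet $\Gamma_i$. If $\Gamma_j$ meets $F_i$, then it lies in $F_i$, and so $F_j\subset F_i$.

For $i\ne j$ the two sets cannot each contain the other's bridge, as one sees by following an escape route from $\Gamma_i$ to its last cell in $\Gamma_i\cup\Gamma_j$. If neither contains the other's bridge, they are disjoint. Indeed, follow an escape route from a common cell until it first meets one of the bridges. From there it can be continued so as to avoid the other, a contradiction. Thus the $F_i$ are distinct, and any two are nested or disjoint.

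*Few sets are nonminimal.* Suppose $F_i$ is not minimal, and let $F_j$ be maximal among the sets properly inside it. For a component $R$, let $R^+$ be $R$ together with the cell of $\Gamma_i$ adjacent to it, if there is one. Repeated use of Lemma 1 gives
$$\operatorname{fill}(S\cup\Gamma_i)=\Gamma_i\cup\bigcup_R\operatorname{fill}(R^+).$$
So $\Gamma_j$ lies in a hole of some $R_0^+$. Now $\Gamma_j$ is adjacent to a component $R\ne R_0$, which must lie in the same hole. Hence all outside neighbors of $R$ belong to $F_i$.

Let $F(R)$ be the smallest of the sets $F_k$ containing all these neighbors. It lies in $F_i$ and meets $\Gamma_j$, so it equals $F_j$ or $F_i$. Every nonminimal set is therefore some $F(R)$ or the set immediately above it. There are at most $2s$ of these.

*Merging.* By (4), at least $\nu/2$ of the $F_i$ are minimal. They are disjoint subsets of $H$, so one has at most $8\Delta^{3/2}n(H)/(s\sqrt u)$ cells. Adding it to $S$ gives a hole-free set with fewer components, which satisfies the hypotheses with the same $H$. Repeat until one component remains. Summing $1/s$ gives (3). ∎

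**Lemma 3:** Let $Q$ be a closed cube of side $L\ge T^{1/3}$ in the interior of $X$. Let $S\subset Q$ be hole-free with at most $L^{d-1/2}$ components. Then some solid in $Q$ differs from $S$ by a set of volume and population at most $L^{d-1/7}$.

**Proof of Lemma 3:** Let $D$ be $Q$ with a margin of width $2r$ removed, and put $u=L^{1/3}$. Delete the components with fewer than $u$ cells in $[D]$. This removes at most $L^{d-1/6}+C\Delta L^{d-1}$ cells. It creates no hole, since each deleted component has a neighbor with an escape route. Lemma 2 then adds at most $L^{d-1/6}r^C$ cells, all in $Q$. Each cell has volume at most $\Delta$. ∎

## 4. Density Window Property

We now determine how far the density of a large connected block can stray from the truth. Let $A_j$ be the set of cells whose data points lie in $TX_j$, and put
$$z_j(B)=\big(\lambda_j\,a(B\cap A_j),\ n(B\cap A_j)\big).$$

**The Density Window Property:** There is a compact convex set $\Lambda\subset[0,1]^2$, depending only on $d$, with the following property. Fix a step signal and $m_0\ge2$. Let $B$ range over the blocks of all partitions into at most $m_0$ connected blocks. Then the set of vectors
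$$\big(z_1(B)/p_1N,\ \dots,\ z_K(B)/p_KN\big)$$
converges to $\Lambda^K$ in Hausdorff distance, in probability. The infimum $\alpha_-$ and supremum $\alpha_+$ of $x/y$ over nonzero $(x,y)\in\Lambda$ satisfy
$$0<\alpha_-<1<\alpha_+<\infty. \tag{5}$$

Thus a region of intensity $\lambda$ offers large blocks of every density between $\lambda/\alpha_+$ and $\lambda/\alpha_-$, and asymptotically of no other. The proof uses three more lemmas.

**Lemma 4:** For $1<q<2$ there is a $C$ such that w.h.p. every set of cells $B$ and every partition $P$ satisfy
$$n(B)^q\le CN\,a(B)^{q-1},\qquad \int_X f_P^{\,q}\le CN. \tag{6}$$

**Proof of Lemma 4:** By Hölder's inequality, $n(B)^qa(B)^{1-q}$ is at most the sum of $a^{1-q}$ over the cells of $B$. The cell of a point $x$ contains the part of $X$ within half the distance from $x$ to its nearest neighbor. So for this cell
$$a^{1-q}\le C\Big(1+\sum_{0<|x-y|\le1}|x-y|^{-d(q-1)}\Big),$$
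where $y$ runs over the data. Enlarge the data to a stationary Poisson process of intensity $\lambda_K$. Since $d(q-1)<d$, the sum of the right side over $x$ has finite mean per unit volume. The ergodic theorem bounds the total by $CN$ w.h.p. ∎

In particular, a set of cells of volume $o(N)$ has population $o(N)$.

The *core* of a cube of side $L$ is the concentric cube of side $L-\sqrt L$. Take unit intensity data in the cube, with their own Voronoi cells. For $w\in\mathbb R^2$ let $M_L(w)$ be the maximum of $w\cdot(a(S),n(S))$ over solids $S$ in the core, and put $\mu_L(w)=\mathbb E M_L(w)/L^d$. The variables $M_L(w)/L^d$ are nonnegative and have bounded second moments.

**Lemma 5:** The limit $\mu(w)=\lim_L\mu_L(w)$ exists, and $\mu(w)\ge\mu_L(w)-C|w|L^{-1/4}$ for large $L$.

**Proof of Lemma 5:** Take unit intensity data in $X$, with $L^2\le T\le L^4$. Pack its core with $(1-O(1/L))(T/L)^d$ cubes of side $L$. For regular data, the cells in the core of a small cube are the same whether computed from all the points or from those in that cube, because $\sqrt L$ is much larger than $r$.

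The maximizing solids of the small cubes are mutually nonadjacent, so their union is hole-free. Since $L\ge T^{1/4}$ and $3d/4\le d-1/2$, Lemma 3 applies in the core of $X$. Irregular data contribute negligibly by the second moment bound. Hence
$$\mu_T(w)\ge\mu_L(w)-C|w|L^{-1/4}.$$
Iterating along $L,L^2,L^4,\dots$ gives the same inequality, with a larger $C$, for all $T\ge L^2$. Both claims follow. ∎

The function $\mu$ is finite, nonnegative, convex and positively homogeneous. We define $\Lambda$ to be the compact convex set with support function $\mu$. It contains the origin.

We need one fact about small cells. Subdivide a cube finely. If every piece holds a data point, then the cell covering the center lies inside the cube. For a cube of any fixed size this event has positive probability, independently for disjoint cubes. So for each $\varepsilon>0$, w.h.p. every ball of radius $r$ in $X$ contains a cell of volume less than $\varepsilon$, and each $A_j$ has at least $N/C$ such cells.

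**Lemma 6:** There is a $C$ with $x\le Cy$ and $y\le Cx$ on $\Lambda$. Moreover $\Lambda$ contains a point with $x\ne y$.

**Proof of Lemma 6:** The first claim uses a block argument like that of [Pimentel(2011)]. Extend the data in the cube of side $L$ to a unit intensity process on $\mathbb R^d$; w.h.p. this leaves the cells in the core unchanged. Tile space by cubes of side $h$. Call a tile *good* if all tiles within distance $5h\sqrt d$ hold a point, and no two points in those tiles are closer than $\xi<h$. A cell meeting a good tile has diameter at most $2h\sqrt d$ and contains a ball of radius $\xi/2$.

The range of dependence of goodness, measured in tiles, depends only on $d$. Taking $h$ large and then $\xi$ small makes its probability as close to 1 as we wish. The number of connected families of $k$ tiles through a given tile is at most exponential in $k$, with base depending only on $d$. So, by a union bound and the Poisson tail bound, w.h.p. every connected family of $k\ge L$ tiles meeting the cube has at least $k/2$ good tiles and at most $Ck$ points.

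If a solid meets exactly $k\ge L$ tiles, its volume and population therefore both lie between $k/C$ and $Ck$. If it meets fewer, both are $O(L)$. Thus for a large $C$, both $M_L(1,-C)$ and $M_L(-C,1)$ are $O(L)$ w.h.p. By the second moment bound, $\mu$ vanishes in these two directions.

For the second claim take $T=L$. Place horizontal plates, $30r$ apart, across the concentric cube of side $L/2$. At height $10r$ above each point of a grid of spacing $30r$ on each plate, away from its edge, take a ball of radius $r$. W.h.p. each ball contains a *target* cell of volume less than $1/2$. Drop a vertical segment from each target to its plate. Among the cells meeting the segment, take a shortest chain from the target to a cell adjacent to the cells that meet the plate.

Let $E$ consist of the cells meeting plates and the last cells of the chains. It lies in the disjoint convex $4r$-neighborhoods of the plates, and so does $\operatorname{fill}(E)$. By Lemma 1, the union $S_1$ of $\operatorname{fill}(E)$ and the chains is hole-free. So is the set $S_0$ obtained by omitting the targets. Each has at most $L$ components.

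For $w=(-1,1)$, the weight of $S_1$ exceeds that of $S_0$ by at least $L^d/(Cr^d)$. Apply Lemma 3 to both sets, and then Lemma 5:
$$\mu(w)+\mu(-w)\ge\frac1{C(\log L)^d}-CL^{-1/7}.$$
This is positive for large $L$, so $\Lambda$ does not lie in the diagonal. ∎

**Proof of the Density Window Property:** Put $L=\sqrt T$. The *boxes* of region $j$ are the cubes of a grid of side $\lambda_j^{-1/d}L$ that lie in $TX_j$, with cores scaled by the same factor. After rescaling they are independent copies of the cube defining $M_L$, and there are $(p_j+o(1))N/L^d$ of them. By Chebyshev's inequality their maxima sum to $(p_j\mu(w)+o(1))N$. The cells contained in no core have volume $o(N)$, and hence population $o(N)$.

Let $B$ be a block of a partition into at most $m_0$ connected blocks. At most $m_0$ cores contain a whole block, and these contribute $o(N)$. In any other core, let $S$ be the set of cells of $B$ contained in it. Then $S$ is hole-free, because a block meeting a hole would be trapped in that hole. Each component of $S$ comes within $4r$ of the boundary of the core, so there are at most $C\Delta L^{d-1}$ components. Lemma 3 replaces $S$ by a solid. Summing over boxes,
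$$w\cdot z_j(B)\le(p_j\mu(w)+o(1))N,$$
uniformly in $B$. Finitely many $w$ suffice to place $z_j(B)/p_jN$ within any given distance of $\Lambda$.

Conversely, let $U\subset X_j$ be open, $z\in\Lambda$ and $\varepsilon>0$. We claim that w.h.p. one can choose a solid in the core of each box in $TU$ so that their union $S$ satisfies
$$\big|z_j(S)-\lambda_j\operatorname{vol}(U)\,Nz\big|\le\varepsilon N. \tag{7}$$
Suppose first that $z$ is exposed, that is, the unique maximizer of some $w$ on $\Lambda$. Take the solids that maximize $w$. Their normalized average $\bar z$ has $w\cdot\bar z=\mu(w)+o(1)$, and $w'\cdot\bar z\le\mu(w')+o(1)$ for every fixed $w'$. So $\bar z\to z$. Convex combinations of exposed points are dense in $\Lambda$ by Straszewicz's theorem, and are obtained by dividing the boxes in the required proportions. This proves (7).

Use (7) with $U=X_j$ for every $j$. The result is hole-free, has $O(T^{d/2})$ components, and lies in $[1,T-1]^d$. Lemma 3 turns it into one solid, whose complement is connected. (If the solid is empty, use one interior cell.) Doing this for a finite net of $\Lambda^K$ proves the convergence.

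Finally, passing from a block to its complement shows that $\Lambda$ is symmetric about $(\frac12,\frac12)$. With Lemma 6 this gives (5). ∎

## 5. Critical Contrast Property

The density windows of two levels overlap when their ratio is less than
$$\rho_d=\alpha_+/\alpha_-\in(1,\infty). \tag{8}$$

**The Critical Contrast Property:** Take a step signal with $K\ge2$ levels and contrast $\rho$.

(a) If $\rho<\rho_d$, connected blocks fail for every convex fitness and every prior.

(b) If $\rho>\rho_d$, connected blocks recover the signal for some convex fitness and geometric prior, both depending on the signal.

(c) Whatever the contrast, arbitrary blocks fail for every convex fitness and every prior.

The next two properties describe geometric priors and the likelihood fitness. Let $\kappa$ be the maximum of $x-1-\log x$ on $[\alpha_-,\alpha_+]$.

**The Linear Penalty Property:** Use connected blocks and a geometric prior.

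(a) For every step signal, constant or not, and every convex fitness, there is a $c_0>0$ such that the method fails whenever $\gamma\le c_0N$.

(b) Take the likelihood fitness and $\gamma=cN$ with $c>\kappa$. For a constant signal the optimum is w.h.p. a single block. For $K\ge2$ the signal is recovered whenever its contrast exceeds a bound depending only on $d$, $c$ and the masses.

**The Two-Level Property:** Take the likelihood fitness and a signal with two levels, of masses $p$ and $1-p$. There is a number $\rho_d(p)\in[\rho_d,\infty)$, depending only on $d$ and $p$, such that connected blocks fail for every prior if $\rho<\rho_d(p)$, while the best partition into two connected blocks recovers the signal if $\rho>\rho_d(p)$.

To prove these properties we reduce them to finite-dimensional problems.

**Definition:** A *table* is an array of pairs $(a_{bj},n_{bj})$ with $m$ rows and $K$ columns, whose $j$th column sums to $(v_j,p_j)$. We ignore the order of the rows. The table is *feasible* if $(\lambda_ja_{bj},n_{bj})\in p_j\Lambda$ for all $b,j$. Its value $V$ is the sum of $g$ over the row sums, with $g(0,0)=0$. The *true table* is the diagonal one with $K$ rows. It has value $V^*=\sum_jv_j\varphi(\lambda_j)$. The *array of a partition* has entries $(a(B_b\cap A_j),n(B_b\cap A_j))/N$.

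**Lemma 7:** Fix $j\le K$, an index $i\le K+1$ different from $j$, and $(x,y)\in\Lambda$. For some $\zeta>0$, the following table can w.h.p. be approximated as closely as we wish by the array of a partition into connected blocks. Start from the true table, and move $\zeta(x/\lambda_j,y)$ within column $j$ from row $j$ to row $i$. If $i=K+1$ this row is new. The true table itself can also be approximated.

**Proof of Lemma 7:** Choose a closed cube $D\subset X_j$, put $\zeta=\lambda_j\operatorname{vol}(D)$, and let $D_0$ be a corner subcube of side $\varepsilon$. To each $k\le K$ other than $j$, assign finitely many disjoint closed cubes in $X_k$ covering all but volume $\varepsilon$ of it. Also assign $D$ to $i$.

Join the cubes assigned to each index into a tree by disjoint polygonal arcs in $(0,1)^d$, attaching arcs to $D$ only at points of $D_0$. The arcs can be added one at a time, because disjoint compact contractible polyhedra do not separate the open cube (Alexander duality). We obtain disjoint contractible polyhedra $Y_k$ for $k\ne j$. Let $Y$ be $Y_i$ with $D$ replaced by $D_0$.

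Each of these polyhedra has arbitrarily small neighborhoods with connected complement. Hence $\operatorname{fill}([TY_k])$ lies within $o(T)$ of $TY_k$, and likewise for $Y$. Put $B_k=\operatorname{fill}([TY_k])$ for $k\ne i,j$.

Take the solids given by (7) for $z=(x,y)$ in the interior of $D$. Discard those within $\varepsilon T$ of $TY$, and those with fewer than $T^{1/4}$ cells. This loses volume and population $O(\varepsilon N)$. The remaining solids and $\operatorname{fill}([TY])$ satisfy Lemma 2 for the cube $TD$, with $u=T^{1/4}$. At the cost of $o(N)$ in volume and population they merge into a solid $B_i\subset\operatorname{fill}([TY_i])$.

The $B_k$ with $k\ne j$ are mutually nonadjacent solids, so the remaining cells form a connected block $B_j$. The array is within $O(\varepsilon)$ of the required table. For the true table take $z=0$ and $i\le K$; the case $K=1$ is trivial. ∎

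**Lemma 8:** For each convex fitness and $\eta>0$ there is a $\delta>0$ such that w.h.p. every partition with error below $\delta$ has at least $K$ blocks and $W<(V^*+\eta)N$. Consequently the method fails for every prior if, w.h.p., some allowed partition with at most $K$ blocks has $W\ge(V^*+\eta)N$.

**Proof of Lemma 8:** A function with fewer than $K$ values has error bounded away from 0. Use Lemma 4 with $q>q_0$. After rescaling to the unit cube, the functions $\varphi(f_P)$ are uniformly integrable. So $W(P)/N\to V^*$ uniformly as $\operatorname{err}(P)\to0$.

Splitting a block never lowers $W$, by Jensen's inequality. A connected block of several cells can be split into two connected blocks, by removing a leaf of a spanning tree. So any partition with error below $\delta$ is beaten by a refinement of the given partition that has the same number of blocks, and hence the same prior. ∎

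**Lemma 9:** Let $c>0$. If the true table is the only feasible table with $V-cm\ge V^*-cK$, then connected blocks with $\gamma=cN$ recover the signal, and w.h.p. the optimum has $K$ blocks. If the true table is the only feasible table with $K$ rows and $V\ge V^*$, then the best partition into $K$ connected blocks recovers the signal.

**Proof of Lemma 9:** Use Lemma 4 with $q>q_0$. W.h.p. $|W(P)|\le CN$ for all $P$, so optimal partitions have a bounded number of blocks. The row sums of their arrays lie in the compact set where $0\le a\le1$ and $0\le n\le Ca^{1-1/q}$. The function $g$ is continuous on this set, including at the origin, because $q>q_0$.

By the Density Window Property, every limit point of these arrays is a feasible table. By Lemma 7 its penalized value is at least that of the true table. So it is the true table. The blocks then approach the regions, their densities approach the levels, and the error tends to 0. ∎

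**Proof of the Critical Contrast Property:** (a) Choose a supporting line $\sigma_kt+\tau_k$ of $\varphi$ at each $\lambda_k$, and put $\ell_k(a,n)=\sigma_kn+\tau_ka$. Then $g\ge\ell_k$, with equality at $(v_k,p_k)$. Choose $j$ with $\lambda_{j+1}/\lambda_j<\rho_d$. Strict convexity gives
$$\ell_{j+1}-\ell_j=\sigma\,(n-\theta a),\qquad \sigma>0,\quad\lambda_j<\theta<\lambda_{j+1}. \tag{9}$$

If $\lambda_j/\theta>\alpha_-$, some $(x,y)\in\Lambda$ has $y>\theta x/\lambda_j$. Use Lemma 7 to move it from row $j$ to row $j+1$. Bounding $g$ below by $\ell_k$ on row $k$, we get
$$V\ge V^*+\sigma\zeta\,(y-\theta x/\lambda_j)>V^*.$$
Otherwise $\lambda_{j+1}/\theta<\rho_d\alpha_-=\alpha_+$, so some $(x,y)\in\Lambda$ has $y<\theta x/\lambda_{j+1}$. Moving it from row $j+1$ to row $j$ again gives $V>V^*$. In both cases Lemma 8 applies.

(b) A nonzero entry in column $j$ of a feasible table has density in $I_j=[\lambda_j/\alpha_+,\lambda_j/\alpha_-]$. These intervals are now disjoint. Choose a convex piecewise linear $\varphi_0$ with exactly one corner in each gap between them. Its fitness is $\max_k\ell_k$, where $\ell_k$ is the linear function given by the $k$th piece. For some $\eta>0$, we have $\ell_k\le\ell_j-\eta a$ on feasible entries of column $j$ whenever $k\ne j$.

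Take $\varphi=\varphi_0+\varepsilon\,t\log t$, which defines a convex fitness, and write $V=V_0+\varepsilon V_1$ accordingly. Given a feasible table, let $k(b)$ maximize $\ell_k$ on the sum of row $b$, and put
$$e=\sum_b\sum_{j\ne k(b)}a_{bj}.$$
Then $V_0\le V_0^*-\eta e$. All row densities lie in a fixed compact subinterval of $(0,\infty)$, and $n\log(n/a)$ is Lipschitz on the corresponding cone. Hence $|V_1-V_1^*|\le C$ always, and $|V_1-V_1^*|\le Ce$ if $k(\cdot)$ is a bijection.

Choose $c=\eta\min_jv_j/(2K)$, and then $\varepsilon$ with $\varepsilon C<\min(c,\eta)$. If $V-cm\ge V^*-cK$, then
$$\eta e+c(m-K)\le\varepsilon(V_1-V_1^*)<c. \tag{10}$$
Thus $m\le K$ and $e<\min_jv_j$. The second inequality forces $k(\cdot)$ to be onto, so it is a bijection. Now (10) gives $\eta e\le\varepsilon Ce$, whence $e=0$. The table is the true one, and Lemma 9 applies.

(c) Use (9) with $j=1$. The partition $A_1,\dots,A_K$ has $\sum_k\ell_k(a(A_k),n(A_k))=V^*N+o(N)$. W.h.p. $A_1$ has at least $N/C$ cells of volume below $1/(2\theta)$. Moving any of them to $A_2$ raises this sum by at least $\sigma/2$. Move them all and apply Lemma 8. ∎

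**Proof of the Linear Penalty Property:** (a) Let $\ell_{K+1}$ come from a supporting line of $\varphi$ at a point of $(\lambda_1,\lambda_1/\alpha_-)$. As in (9), $\ell_{K+1}-\ell_1=\sigma(n-\theta a)$, and now $\lambda_1/\theta>\alpha_-$. Lemma 7 gives w.h.p. a partition into $K+1$ connected blocks with $W\ge(V^*+2\eta)N$, for some $\eta>0$.

Take $c_0=\eta$, and take $\delta$ from Lemma 8. A partition with error below $\delta$ loses to this one if it has $K$ blocks, and to a refinement of this one if it has more.

(b) Put $\psi(t,x)=\log t-(t-1)x$. In a feasible table let $\theta_b$ be the density of row $b$, and for nonzero entries put $x_{bj}=\lambda_ja_{bj}/n_{bj}\in[\alpha_-,\alpha_+]$. Since $\sum\theta_ba_{bj}=\sum\lambda_ja_{bj}=1$,
$$V-V^*=\sum_{b,j}n_{bj}\,\psi(\theta_b/\lambda_j,\,x_{bj}). \tag{11}$$
As $\max_t\psi(t,x)=x-1-\log x$, this is at most $\kappa$. Suppose $V-cm\ge V^*-cK$. Since $c>\kappa$ we get $m\le K$, which settles the case $K=1$.

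Choose $\omega>1$ so large that $\psi(t,x)<-(cK+\kappa)/\min_jp_j$ whenever $x\in[\alpha_-,\alpha_+]$ and $t\notin[1/\omega,\omega]$. Since (11) is at least $-cK$, for each $j$ some nonzero row has $\theta_b/\lambda_j\in[1/\omega,\omega]$. If $\rho>\omega^2$ these rows are distinct, so $m=K$ and $V\ge V^*$. Number the rows accordingly and put $t_j=\theta_j/\lambda_j$. Rearranging (11) gives
$$V-V^*=\sum_jp_j\,\psi(t_j,1)+\sum_{b\ne j}n_{bj}\,\psi(\theta_b/\theta_j,\ t_jx_{bj}). \tag{12}$$
The first sum is nonpositive. In the second, $t_jx_{bj}\in[\alpha_-/\omega,\alpha_+\omega]$, while $\theta_b/\theta_j$ is at least $\rho/\omega^2$ or at most $\omega^2/\rho$. For large $\rho$ every $\psi$ in this sum is negative. So all off-diagonal entries vanish, and Lemma 9 applies. ∎

**Proof of the Two-Level Property:** Describe a feasible table with two rows by the numbers $n_{bj}$ and $x_{bj}$. The possible descriptions depend on $p$ but not on $\rho$. Write $G(\rho)$ for $V-V^*$ at contrast $\rho$. The row densities maximize the right side of (11) over all $\theta_1,\theta_2>0$, so $G(\rho)$ equals that maximum.

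The function $s\mapsto\psi(e^s,x)$ is strictly concave and vanishes at 0. So for $0<h<1$,
$$\psi(t^h,x)\ge h\,\psi(t,x),$$
with equality only at $t=1$. The ratios $(\theta_b/\lambda_j)^h$ are available in (11) at contrast $\rho^h$. If the table is not the true one, some row has two nonzero entries, and at least one of its two ratios differs from 1. Therefore
$$G(\rho^h)>h\,G(\rho). \tag{13}$$
Thus a false table that ties or beats the true table at one contrast strictly beats it at every smaller contrast.

Let $\rho_d(p)$ be the supremum of the contrasts at which some feasible table with two rows has $G>0$, or 1 if there is none. Below $\rho_d(p)$, such a table exists by (13). The Density Window Property realizes it approximately with connected blocks, and Lemma 8 gives failure. Above $\rho_d(p)$, (13) shows that every false table has $G<0$, and Lemma 9 gives recovery. Part (a) of the Critical Contrast Property now forces $\rho_d(p)\ge\rho_d$, and part (b) of the Linear Penalty Property forces $\rho_d(p)<\infty$. ∎

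The fitness used in [Jackson,Scargle,et.al.(2010)] is $\log\beta(k-n+1,n+1)$, where $k$ is the volume of the block in elementary units. Take these units to be fine, say $k=N^2a$. By Lemma 4 with $q=7/4$, w.h.p. $n/k\to0$ uniformly over all blocks.

The $k$th root of $x^{k-n}(1-x)^n$ is concave. So the beta integral lies between the maximum of its integrand and that maximum divided by $k+1$. The logarithm of the maximum is
$$n\log(n/a)-n(1+2\log N)+O(n^2/k).$$
Apart from a term common to all partitions and a uniform $o(N)$, the beta value is therefore the likelihood value minus a nonnegative $O(m\log N)$.

It follows that our conclusions for the likelihood fitness hold for this fitness too, with any geometric prior having $\gamma\ge0$ or with a constant number of blocks. The recovery proofs involve only bounded $m$. In the failure proofs with a geometric prior one uses the competing partition without refining it, since fewer blocks incur no greater penalty.

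## 6. Future Work

We have not computed $\rho_d$ or $\rho_d(p)$, and we have not decided what happens exactly at either threshold. Numerical values in dimensions 2 and 3 would show how much contrast an application requires. A sharp threshold for the likelihood fitness with three or more levels would need a description of the tables that several interlacing blocks can attain together. It would also be useful to treat prebinned data, and to find how the corresponding threshold depends on the mean count per bin.

## References

[Bhattacharyya,Sang(2026)] Bhattacharyya, S. and Sang, H., Consistent Spatial Clustering of Complex Objects via Bregman Geometry, arXiv:2610.04166, 2026.

[Boysen,et.al.(2009)] Boysen, L., Kempe, A., Liebscher, V., Munk, A. and Wittich, O., Consistencies and rates of convergence of jump-penalized least squares estimators, Annals of Statistics, 37, 2009, 157-183.

[Chitra,et.al.(2021)] Chitra, U., Ding, K., Lee, J. C. H. and Raphael, B. J., Quantifying and Reducing Bias in Maximum Likelihood Estimation of Structured Anomalies, International Conference on Machine Learning, 2021, arXiv:2007.07878.

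[Dembo,Gandolfi,Kesten(2001)] Dembo, A., Gandolfi, A. and Kesten, H., Greedy lattice animals: negative values and unconstrained maxima, Annals of Probability, 29, 2001, 205-241.

[Diestel(2017)] Diestel, R., Graph Theory, 5th edition, Springer, Berlin, 2017.

[Hammond(2006)] Hammond, A., Greedy lattice animals: geometry and criticality, Annals of Probability, 34, 2006, 593-637.

[Huang,Sang(2025)] Huang, K. and Sang, H., Consistent Bayesian Spatial Domain Partitioning Using Predictive Spanning Tree Methods, arXiv:2508.08324, 2025.

[Jackson,Scargle,et.al.(2010)] Jackson, B. W., Scargle, J. D., Cusanza, C., Barnes, D., Kanygin, D., Sarmiento, R., Subramaniam, S. and Chuang, T.-W., Optimal Partitions of Data in Higher Dimensions, Conference on Intelligent Data Understanding, 2010.

[Mader(1978)] Mader, W., Über die Maximalzahl kreuzungsfreier H-Wege, Archiv der Mathematik, 31, 1978, 387-402.

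[Pimentel(2011)] Pimentel, L. P. R., On some fundamental aspects of polyominoes on random Voronoi tilings, arXiv:1009.3898v2, 2011.

[Pimentel,Rossignol(2012)] Pimentel, L. P. R. and Rossignol, R., Greedy polyominoes and first-passage times on random Voronoi tilings, Electronic Journal of Probability, 17, 2012, no. 12, 1-31.

[Scargle(1998)] Scargle, J., Studies in Astronomical Time Series Analysis. V. Bayesian Blocks, A New Method to Analyze Structure in Photon Counting Data, The Astrophysical Journal, 504, 1998, 405-418.

[Scargle,et.al.(2013)] Scargle, J., Norris, J., Jackson, B. and Chiang, J., Studies in Astronomical Time Series Analysis. VI. Bayesian Block Representations, The Astrophysical Journal, 764, 2013, 167.
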